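# A Log-Determinant Law for Personalized Federated DPO with LoRA Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated Direct Preference Optimization (pFedDPO) trains a shared base model by FedAvg while each client keeps a private LoRA adapter. The adapters are meant to absorb preference heterogeneity, but this is known only to first order and for clients with aligned subspaces. We determine how much they absorb without any alignment condition. For smooth, strongly convex losses, adapters with weight decay $\lambda$ replace $\sum_j\sigma_j^2$, where the $\sigma_j$ are the singular values of a client's deviation, by $\lambda^2\sum_j\log(1+\sigma_j^2/\lambda^2)$, up to curvature factors. This **log-determinant law** is tight for every spectrum. When client optima differ by rank $k$, annealing $\lambda$ brings every client within $\varepsilon$ of its own optimum, using adapter rank $O(k\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$ rounds. With fixed weight decay, inaccurate local minima persist up to rank $\Omega(\varepsilon^{-1/2})$. For log-linear DPO on finite data, the weight-decayed objective attains the minimax rate up to one logarithm, with no task diversity or identifiability assumption.

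## 1 Introduction

Direct Preference Optimization (DPO) fits a language model to pairs of chosen and rejected responses (Rafailov et al. 2023). When the pairs are held by separate clients, training can proceed by FedAvg (McMahan et al. 2017). Clients disagree, however, and the resulting gradient diversity $\kappa^2$ enters the standard convergence bounds.

Jiang and Sarkar (2026) address this with pFedDPO, which adds a private LoRA adapter (Hu et al. 2022) to a shared, trainable base. Their bound replaces $\kappa^2$ by a residual heterogeneity $\kappa^2_{\rm eff}$. They obtain $\kappa^2_{\rm eff}\le\kappa^2$ to first order under a shared-subspace condition. Their sufficient rank for full absorption is the dimension of the joint column space of all clients' gradient deviations, which can grow linearly with the number of clients. This leaves open how small $\kappa^2_{\rm eff}$ is and what rank makes it small.

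The difficulty is that the base moves. The average of $N$ rank-$k$ deviations can have rank $Nk$, and each adapter must undo whatever the base picks up from other clients. Frozen-base LoRA theory assumes that the best adapter has low rank. Here that has to be proved.

We make the following contributions:

- We bound $\kappa^2_{\rm eff}$ and the adapter ranks by a log-determinant of the client deviations (Theorem 1), and prove a matching lower bound for every spectrum (Theorem 2).
- We show that pFedDPO with annealed weight decay converges globally, at a rank independent of the dimension and the number of clients (Theorem 3). Excluding bad local minima at fixed weight decay takes exponentially more rank (Theorem 4).
- We determine the sample complexity of this model from pairwise preferences, up to one logarithm (Theorem 5).

## 2 Background and Problem Setup

**Federated DPO.** There are $N$ clients, and $\operatorname{avg}_i$ denotes the mean over them. The model is a matrix $\theta\in\mathbb R^{m\times n}$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For a log-linear policy $\pi_\theta\propto\pi_{\rm ref}\,e^{\langle\theta,\psi\rangle}$, the DPO loss of client $i$ is

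$$\mathcal L^i(\theta)=\mathbb E_{(x,y)\sim\mathcal D_i}\log\big(1+e^{-y\langle\theta,x\rangle}\big).\tag{1}$$

Here $x$ is the feature difference of two responses, multiplied by the inverse temperature, and $y=\pm1$ records which was preferred. Section 3 treats any losses satisfying the following assumption, including (1) with square-integrable features and a ridge term. Section 4 treats (1) itself.

**Assumption 1 (Curvature).** Each $\mathcal L^i$ is $C^2$, with $\mu I\preceq\nabla^2\mathcal L^i\preceq LI$ and $\mu>0$.

Let $\chi=L/\mu$. The symbol $\lesssim$ hides only a polynomial in $\chi$. Let $\theta_i^*$ minimize $\mathcal L^i$, let $\bar\theta$ minimize $\operatorname{avg}_i\mathcal L^i$, and put $\kappa^2=\operatorname{avg}_i\|\nabla\mathcal L^i(\bar\theta)\|^2$.

For $1\le k\le\min(m,n)$, we say that the heterogeneity has *rank $k$* if $\operatorname{rank}(\theta_i^*-\theta_j^*)\le k$ for all $i,j$. Arbitrary rank-$k$ deviations from a common dense matrix give heterogeneity of rank at most $2k$.

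**LoRA.** Client $i$ holds $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, where $1\le r\le\min(m,n)$. With weight decay $\lambda$, its objective is

$$\Phi_i(\theta,B,A)=\mathcal L^i(\theta+BA)+\tfrac\lambda2\big(\|B\|^2+\|A\|^2\big).$$

Minimizing the penalty over factorizations of $X=BA$ gives $\lambda\|X\|_*$ (Recht, Fazel, and Parrilo 2010). We therefore define

$$F_i(\theta)=\min_X\big\{\mathcal L^i(\theta+X)+\lambda\|X\|_*\big\},\qquad F=\operatorname{avg}_iF_i,$$

and call the unique minimizer $X_i(\theta)$. As an infimal convolution, $F_i$ is convex and $L$-smooth, with $\nabla F_i(\theta)=\nabla\mathcal L^i(\theta+X_i(\theta))$. The residual heterogeneity is

$$\kappa^2_{\rm eff}(\theta)=\operatorname{avg}_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2 .$$

The definition of $F_i$ has no rank constraint. We will bound $\operatorname{rank}X_i(\theta)$ and return to rank-$r$ adapters through a known frozen-base result.

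**Fact 1** (from Ouyang, Pong, and Yue 2025, Theorem 1.3). *Under Assumption 1, let $\lambda>0$ and $r\ge\min\{m,n,\chi^2\operatorname{rank}X_i(\theta)\}$. Then every second-order stationary point $(B,A)$ of $\Phi_i(\theta,\cdot,\cdot)$ satisfies $BA=X_i(\theta)$.*

## 3 pFedDPO with Weight Decay

**Heterogeneity Analysis.** Fix any reference matrix $\theta^\circ$ and let $\Delta_i=\theta_i^*-\theta^\circ$. Define

$$\kappa^2_{\lambda,i}=\lambda^2\log\det\Big(I+\frac{\mu^2}{\lambda^2}\Delta_i^\top\Delta_i\Big),\qquad\kappa^2_\lambda=\operatorname{avg}_i\kappa^2_{\lambda,i}.$$

**Theorem 1 (Log-Determinant Law).** *Under Assumption 1, for every $\lambda>0$, every $\theta$ and every client $i$,*

$$\kappa^2_{\rm eff}(\theta)\le4\chi^2\kappa_\lambda^2+(\chi-1)\|\nabla F(\theta)\|^2,\tag{2}$$

$$\lambda^2\operatorname{rank}X_i(\theta)\le\|\nabla F_i(\theta)\|^2\lesssim\kappa^2_{\lambda,i}+\kappa^2_\lambda+\|\nabla F(\theta)\|^2.\tag{3}$$

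***Proof sketch.*** Adapter optimality expresses $\nabla F_i$ as a matrix with singular values clipped at $\lambda$. A perturbation moves a clipped matrix by at most a log-determinant, so all the gradients can be compared with one common matrix. See Appendix A.

Theorem 1 assumes nothing about the ranks or subspaces of the $\Delta_i$. Taking $\theta^\circ=\bar\theta$ gives $\kappa^2_\lambda\le\kappa^2$. If the heterogeneity has rank $k$, take instead the $\theta^\circ=\theta_j^*$ that minimizes $\operatorname{avg}_i\|\Delta_i\|^2$. This average is then at most $2\kappa^2/\mu^2$, and Jensen's inequality gives

$$\kappa_\lambda^2\le k\lambda^2\log\Big(1+\frac{2\kappa^2}{k\lambda^2}\Big).$$

Thus $\kappa^2$ survives only inside a logarithm. Inequality (2) is also the bounded gradient dissimilarity condition that FedAvg analyses take as a hypothesis (Karimireddy et al. 2020).

The logarithm cannot be removed, even when $\chi=1$.

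**Theorem 2 (Tightness).** *There is an absolute constant $c>0$ with the following property. For every $\lambda>0$ and $\sigma_1\ge\dots\ge\sigma_k>0$, there are finitely many clients, in some dimension, with losses $\frac12\|\theta-\theta_i^*\|^2$, $\operatorname{rank}\theta_i^*\le k$ and $\sigma_j(\theta_i^*)\le\sigma_j$, such that at every minimizer of $F$,*

$$\kappa^2_{\rm eff}\ge c\lambda^2\sum_{j=1}^k\log\Big(1+\frac{\sigma_j^2}{\lambda^2}\Big),\qquad\operatorname{avg}_i\operatorname{rank}X_i\ge\frac{\kappa^2_{\rm eff}}{4\lambda^2}-k.$$

***Proof sketch.*** If a positive diagonal matrix has geometrically decaying entries, a rank-one perturbation can give the diagonal of its polar factor any sign pattern. We balance such perturbations so that this full-rank matrix becomes an optimal base. See Appendix B.

Theorem 1 gives the reverse of the first inequality with $4$ in place of $c$. For these losses, with rank-$k$ deviations of operator norm at most $\sigma\gg\lambda$, the worst-case adapter rank needed to attain $\min F$ is therefore $\Theta(k\log(\sigma/\lambda))$.

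**Algorithm.** Small $\lambda$ gives small bias, but (3) controls the rank only when $\|\nabla F\|$ is comparably small. We therefore lower $\lambda$ gradually. *Annealed pFedDPO* runs $H$ stages of $J$ rounds, using weight decay $\lambda_s=2^{-s}\lambda_0$ in stage $s=0,\dots,H-1$. In each round:

- The server sends the base to all clients.
- Each client repeats the following $E$ times. It trains its adapter to any second-order stationary point of $\Phi_i$ at its current base, then takes a gradient step of size $\eta$ on the base.
- The server averages the local bases. Adapters are never sent.

After the last round, each client trains its adapter once more with weight decay $\lambda_{H-1}$.

**Convergence Analysis.** The next result needs no PL condition on the adapters and no assumed bound on gradient diversity.

**Theorem 3 (Global Convergence).** *Suppose Assumption 1 holds, the heterogeneity has rank $k$, and $\max_i\|\theta^0-\theta_i^*\|\le D$ with $D>0$. For any integers $E,H\ge1$, set*

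$$\eta=\frac1{4\chi LE},\qquad\lambda_0=\frac{LD}{\sqrt k},\qquad J=\lceil64\chi^2H\rceil .$$

*There is $K\lesssim1$ such that, if $r\ge\min\{m,n,KkH\}$, then after $R=JH$ rounds,*

$$\max_i\|\theta^R+B_iA_i-\theta_i^*\|\le K\sqrt H\,2^{-H}D.$$

***Proof sketch.*** We track a soft count of the singular values of $\theta-\theta_1^*$ above a shrinking threshold. It grows by $O(k)$ per stage. With Theorem 1, this bounds every adapter's rank along the trajectory, so Fact 1 applies at each step. See Appendix C, which also allows inexact adapters.

For fixed $\chi$, error $\varepsilon D$ thus costs rank $O(k\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$ rounds. The step size is constant and there is no heterogeneity floor. This does not follow from a benign joint landscape, as the next result shows.

**Theorem 4 (Traps at Fixed Weight Decay).** *Let $r\ge1$ and $0\le\lambda\le1/(2r^2)$. There are clients with losses $\frac12\|\theta-\theta_i^*\|^2$, $\operatorname{rank}\theta_i^*=3$ and $\|\theta_i^*\|\le2$, for which the rank-$r$ objective $\operatorname{avg}_i\Phi_i(\theta,B_i,A_i)$ has a local minimum with $\|\theta+B_iA_i-\theta_i^*\|\ge1/2$ for every $i$.*

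***Proof sketch.*** The base holds a block that each client spends its whole rank cancelling. The coordinates left uncancelled pin that block in place. See Appendix D.

The case $\lambda=0$ is the objective analyzed by Jiang and Sarkar, so no rank depending only on $k$ removes its bad local minima. For these losses, a nonzero stationary adapter leaves an error of at least $\lambda$. Accuracy $\varepsilon<1/2$ on our instances requires a nonzero adapter, and hence $\lambda\le\varepsilon$. A worst-case guarantee covering all local minima therefore needs $r>(2\varepsilon)^{-1/2}$.

## 4 Learning from Finite Preference Data

We now drop Assumption 1. A client may hold far fewer comparisons than the model has parameters.

**Assumption 2 (Preferences).** Each client has $M$ i.i.d. samples, independent across clients, with $\Pr(y=1\mid x)=(1+e^{-\langle\theta_i^*,x\rangle})^{-1}$ and $\|\theta_i^*\|\le b$. The law of $x$ may depend on the client. For every $V$, it satisfies $\mathbb E\langle x,V\rangle^2\ge\|V\|^2$ and the sub-Gaussian bound $\|\langle x,V\rangle\|_{\psi_2}\le b\|V\|$.

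Let $\hat{\mathcal L}^i$ be the empirical version of (1). As is usual in preference learning (Zhu, Jordan, and Jiao 2023), we constrain the norms of the fitted models:

$$(\hat\theta,\hat X_1,\dots,\hat X_N)\in\operatorname*{argmin}_{\max_i\|\theta+X_i\|\le b}\ \operatorname{avg}_i\big\{\hat{\mathcal L}^i(\theta+X_i)+\lambda\|X_i\|_*\big\}.\tag{4}$$

**Theorem 5 (Sample Complexity).** *Suppose Assumption 2 holds, the heterogeneity has rank $k$, and $p:=m+n\ge\log N$. Put $\ell=\log(e+M/(kp))$. There are $c_1,c_2,c_3>0$, depending only on $b$, such that the following hold.*

*(a) If $\lambda=c_1\sqrt{p/M}$, then with probability at least $1-e^{-p}$,*

$$\operatorname{avg}_i\|\hat\theta+\hat X_i-\theta_i^*\|^2\le c_2\Big(\frac{mn}{NM}+\frac{kp\,\ell}M\Big).$$

*The bound persists if each $\hat X_i$ is replaced by its best rank-$r$ approximation, for any $r\ge c_2(k\ell+\min(m,n)/N)$.*

*(b) If $\frac{mn}{NM}+\frac{kp}M\le1$, every estimator has worst-case expected error at least $c_3\big(\frac{mn}{NM}+\frac{kp}M\big)$.*

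***Proof sketch.*** The base need not be identifiable, so we compare (4) with a decomposition of the true models chosen after seeing $\hat\theta$. The clipping inequality behind Theorem 1 bounds the cost of that choice. See Appendix E.

For constant accuracy, each client needs order $mn/N+k(m+n)$ comparisons, against order $mn$ when training alone. The choice of $\lambda$ does not depend on $k$.

## 5 Related Work

The closest work is Jiang and Sarkar (2026), from which we take the architecture and the question of bounding $\kappa^2_{\rm eff}$. General analyses of partial personalization assume a bound on the analogous quantity (Pillutla et al. 2022). Block et al. (2024) train a base jointly with symmetric task adapters, under isotropic population losses and a task diversity condition. They identify the global minima for three or more tasks and prove a benign landscape for two. He, Chen, and Feng (2026) refine local estimators when collaborating clients approximately share a row space. Our upper bounds require neither diverse nor shared subspaces.

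For a frozen base, Kim, Kim, and Ryu (2025) and Ouyang, Pong, and Yue (2025) analyze weight-decayed factorizations given a low-rank solution. Theorem 1 supplies that rank bound when the base is trained.

Personalization by infimal convolution appears with a squared norm in Dinh, Tran, and Nguyen (2020) and with a Euclidean norm in Duan and Wang (2023). Huang et al. (2023) and Li and Li (2026) treat sparse deviations. Geometric annealing is a classical continuation device (Xiao and Zhang 2013). The logarithm in our clipping inequality is akin to Anderson's (1967) orthogonality catastrophe, and Nazarov and Peller (2009) prove related singular value bounds for rank-one perturbations.

## 6 Conclusion

Private adapters with weight decay reduce heterogeneity to a log-determinant of the client deviations, and in the worst case no further. No alignment between clients is needed. The law identifies the rank required by the weight-decayed objective, gives a globally convergent form of pFedDPO, and yields near-minimax learning from preferences.

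## Appendix A: Proof of Theorem 1

### Setup

Let $\operatorname{clip}_\lambda$ replace each singular value $\sigma$ of a matrix by $\min(\sigma,\lambda)$. It is the Euclidean projection onto the operator-norm ball of radius $\lambda$, so it is nonexpansive, and

$$G\in\lambda\,\partial\|X\|_*\iff G=\operatorname{clip}_\lambda(G+X).\tag{5}$$

If $X=U\Sigma V^\top$ is a compact SVD, then

$$\partial\|X\|_*=\{UV^\top+(I-UU^\top)S(I-VV^\top):\|S\|_{\rm op}\le1\}.\tag{6}$$

In particular, any $G$ as in (5) has $\|G\|^2\ge\lambda^2\operatorname{rank}X$.

We also record how Fact 1 follows from the cited theorem. For $m\le n$ and $s=\operatorname{rank}X_i(\theta)$, that theorem requires either $r=m$, or $r\ge s$ and $\min\{r,m-s\}>\frac14(\chi-1)^2\min\{s,m-r\}$. The second condition holds when $m>r\ge\chi^2s$, because $(m-s)/(m-r)\ge r/s$ if $r+s>m$.

### A Clipping Inequality

**Lemma 1.** *For all $Z,\Delta\in\mathbb R^{m\times n}$ and $\lambda>0$,*

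$$\|\operatorname{clip}_\lambda(Z+\Delta)-\operatorname{clip}_\lambda(Z)\|^2\le4\lambda^2\log\det(I+\Delta^\top\Delta/\lambda^2).$$

*Proof.* Scale to $\lambda=1$, and let $f$ be the scalar projection onto $[-1,1]$. Since $f$ is odd, passing to the dilations $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ doubles both sides. It therefore suffices to show $\|f(P)-f(Q)\|^2\le4\log\det(I+(P-Q)^2)$ for symmetric $P,Q$.

For real $a,a'$ we claim

$$(f(a)-f(a'))^2(2+a^2+a'^2)\le4(a-a')^2.$$

This is immediate if both numbers lie in $[-1,1]$ or on the same side of it. If they lie on opposite sides, it follows from $aa'\le-1$. Otherwise, by symmetry, $a=1+u$ and $a'=1-w$ with $u\ge0$ and $0\le w\le2$. The left side is then at most $w^2(4+2u+u^2)\le4(u+w)^2$.

Let $f_y(a)=y/(a-\mathrm iy)$. By the AM–GM inequality,

$$\int_1^\infty|f_y(a)-f_y(a')|^2\frac{dy}y=\int_1^\infty\frac{(a-a')^2\,y\,dy}{(a^2+y^2)(a'^2+y^2)}\ge\frac{(a-a')^2}{2+a^2+a'^2}.$$

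Let $(a_j,u_j)$ and $(a'_l,u'_l)$ be orthonormal eigenpairs of $P$ and $Q$. Every scalar function $\varphi$ satisfies

$$\|\varphi(P)-\varphi(Q)\|^2=\sum_{j,l}\langle u_j,u'_l\rangle^2|\varphi(a_j)-\varphi(a'_l)|^2.$$

Applying the two scalar bounds term by term gives

$$\|f(P)-f(Q)\|^2\le4\int_1^\infty\|f_y(P)-f_y(Q)\|^2\frac{dy}y.$$

Since $|f_y(a)-\mathrm i/2|=1/2$ for real $a$, the matrix $f_y(P)-f_y(Q)$ has operator norm at most $1$. It also equals $-y(P-\mathrm iy)^{-1}(P-Q)(Q-\mathrm iy)^{-1}$. With $\sigma_j=\sigma_j(P-Q)$, its $j$th squared singular value is thus at most

$$\min(1,\sigma_j^2/y^2)\le\frac{2\sigma_j^2}{y^2+\sigma_j^2}.$$

The integral of the right side against $dy/y$ over $[1,\infty)$ is $\log(1+\sigma_j^2)$. Summing over $j$ proves the lemma. ∎

### From Clipping to Reduced Heterogeneity

Fix $\theta$ and write

$$Z=\theta-\theta^\circ,\quad W_i=\theta+X_i-\theta_i^*,\quad G_i=\nabla F_i(\theta),\quad g^2=\operatorname{avg}_i\|G_i\|^2,\quad C=\operatorname{clip}_\lambda(\mu Z).$$

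Optimality of $X_i$ gives $G_i\in\lambda\,\partial\|\cdot\|_*(-\mu X_i)$, and $-X_i=Z-\Delta_i-W_i$. By (5),

$$G_i=\operatorname{clip}_\lambda\big(\mu Z-\mu\Delta_i+(G_i-\mu W_i)\big).$$

We have $G_i=\mathcal H_iW_i$ for an averaged Hessian $\mathcal H_i$ with spectrum in $[\mu,L]$. Hence

$$\|G_i-\mu W_i\|=\|(I-\mu\mathcal H_i^{-1})G_i\|\le(1-1/\chi)\|G_i\|.$$

Nonexpansiveness and Lemma 1 now give

$$\|G_i-C\|\le(1-1/\chi)\|G_i\|+2\kappa_{\lambda,i}.\tag{7}$$

By convexity of the square, $\|G_i-C\|^2\le(1-1/\chi)\|G_i\|^2+4\chi\kappa^2_{\lambda,i}$. The mean minimizes average squared distance, so

$$\kappa^2_{\rm eff}\le(1-1/\chi)g^2+4\chi\kappa_\lambda^2.$$

Substituting $g^2=\kappa^2_{\rm eff}+\|\nabla F\|^2$ proves (2). From (2) and (7) we also obtain

$$g\le2\chi\kappa_\lambda+\sqrt\chi\,\|\nabla F\|,\qquad\|C\|\le2g+2\kappa_\lambda,\qquad\|G_i\|\le\chi(\|C\|+2\kappa_{\lambda,i}).\tag{8}$$

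Together with (6), these prove (3). ∎

**Remark 1 (Several layers).** Suppose $\theta$ consists of several adapted matrices and some non-adapted parameters. Clip each matrix separately and apply the identity to the rest. The same proof gives (2), where $\kappa^2_{\lambda,i}$ is now the sum of the layers' log-determinant terms plus $\mu^2$ times the squared non-adapted deviation.

## Appendix B: Proof of Theorem 2

For these losses, $\nabla F_i(\theta)=\operatorname{clip}_\lambda(\theta-\theta_i^*)$. Let $q>0$ be a small absolute constant, and let $Z=\operatorname{diag}(z_1,\dots,z_d)$ with $z_j=2\lambda q^{2(j-d)}$.

### Arbitrary Signs from Rank One

**Lemma 2.** *For every $s\in\{\pm1\}^d$ there is $\Delta_s$ of rank at most one, with $\|\Delta_s\|\le3z_1$, such that the diagonal of $\operatorname{clip}_\lambda(Z-\Delta_s)$ lies in the open orthant with signs $s$.*

*Proof.* Put $p_0=1$, $p_j=s_1\cdots s_j$ and $w_j=p_j-p_{j-1}$. Let $\Delta_s=-Z^{1/2}\mathbf 1w^\top Z^{1/2}$. Since $|w_j|\le2$, its norm is at most $2\operatorname{tr}Z\le3z_1$.

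Run Gaussian elimination on $I+\mathbf 1w^\top$. By induction, the Schur complement after $j-1$ steps is $I+\mathbf 1w^\top/p_{j-1}$ on the remaining indices. The $j$th pivot is $p_j/p_{j-1}=s_j$, and the entries of both unit triangular factors are bounded by $2$. Rescaling by $Z^{1/2}$ gives

$$Z-\Delta_s=P\,Z\operatorname{diag}(s)\,P',\qquad\|P-I\|_{\rm op},\ \|P'-I\|_{\rm op}\le\frac{2q}{1-q},$$

because entries at distance $l$ from the diagonal are multiplied by $q^l$. All $O(\cdot)$ terms below are uniform in $d$ and $s$, and refer to the Euclidean norm for vectors.

Let $(\varsigma,u,v)$ be the $j$th singular triple of $Z-\Delta_s$. Then $\varsigma=(1+O(q))z_j>\lambda$, and

$$Z\operatorname{diag}(s)\,x=\varsigma y,\qquad x=P'v=v+O(q),\qquad y=P^{-1}u=u+O(q).$$

The coordinates before $j$ give $\|x_{<j}\|\le\varsigma\|y\|/z_{j-1}=O(q^2)$. Those after $j$ give $\|y_{>j}\|\le z_{j+1}\|x\|/\varsigma=O(q^2)$. Thus $v_{<j}$ and $u_{>j}$ are $O(q)$. The transposed equation shows the same for $u_{<j}$ and $v_{>j}$.

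We may therefore take $v=e_j+O(q)$, and coordinate $j$ then gives $u=s_je_j+O(q)$. The matrix $\operatorname{clip}_\lambda(Z-\Delta_s)$ has operator norm $\lambda$ and maps $v$ to $\lambda u$. Its $j$th diagonal entry is consequently $\lambda(s_j+O(q))$. ∎

### Balancing the Clients

Consider the curves $\Gamma_s(t)=\operatorname{diag}\operatorname{clip}_\lambda(Z-t\Delta_s)\in\mathbb R^d$ for $t\in[0,1]$. They are continuous and semialgebraic, hence $C^1$ outside finitely many points. They share a starting point, and their endpoints meet every open orthant. Let $\mathcal S$ be the set of nonempty finite sums of points on these curves. We show that $0\in\mathcal S$.

Every nonzero linear functional takes both signs on the endpoints. This has two consequences.

1. The derivatives of the curves span $\mathbb R^d$. The inverse function theorem, applied to a sum of $d$ curves with independent derivatives, shows that $\mathcal S$ contains a ball. By addition, it contains balls of arbitrarily large radius.
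2. The endpoints positively span $\mathbb R^d$. Rounding coefficients to positive integers shows that every point of $\mathbb R^d$ lies within a fixed distance of $\mathcal S$.

Hence $\mathcal S$ meets the negative of a sufficiently large ball contained in $\mathcal S$, and $0\in\mathcal S$.

This gives a finite list of matrices $t\Delta_s$ whose clipped residuals have diagonals summing to zero. Replace each by its $2^d$ conjugates under diagonal sign matrices, which cancels the off-diagonal entries as well. Take the resulting list as the client optima. Then $\nabla F(Z)=0$, so $Z$ minimizes $F$. Weyl's inequality gives $\sigma_{d-1}(Z-\theta_i^*)\ge z_d>\lambda$, and therefore $\kappa^2_{\rm eff}(Z)\ge(d-1)\lambda^2$.

### Completing the Proof

First let $k=1$ and $\sigma=\sigma_1$. If $\sigma\ge6\lambda q^{-2}$, take the largest $d$ with $3z_1\le\sigma$. Then $d-1\ge c\log(1+\sigma^2/\lambda^2)$. Otherwise take two scalar clients with optima $\pm\sigma$, for which $\kappa^2_{\rm eff}(0)=\min(\sigma,\lambda)^2\ge c\lambda^2\log(1+\sigma^2/\lambda^2)$.

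For general $k$, take block-diagonal sums of the instances for $\sigma_1,\dots,\sigma_k$, with one client for each tuple of clients. Stationarity is preserved and $\kappa^2_{\rm eff}$ adds.

The joint objective is convex in $(\theta,X_1,\dots,X_N)$ and its loss term is strictly convex in the models $\theta+X_i$. These models, and hence the $G_i$, are the same at all minimizers. This proves the first bound.

Finally, $G_i-G_j=X_i-X_j-\theta_i^*+\theta_j^*$ has operator norm at most $2\lambda$. Thus

$$2\kappa^2_{\rm eff}=\operatorname{avg}_{i,j}\|G_i-G_j\|^2\le4\lambda^2(2\operatorname{avg}_i\operatorname{rank}X_i+2k).\qquad∎$$

## Appendix C: Proof of Theorem 3

### Setup

We analyze the ideal iteration whose local steps use $\nabla F_i$, and show at the end that the algorithm follows it. Take $\theta^\circ=\theta_1^*$ and keep the notation of Appendix A. Then $\operatorname{rank}\Delta_i\le k$ and $\|\Delta_i\|\le2D$. In every stage, Jensen's inequality gives

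$$\kappa^2_{\lambda,i}\le k\lambda^2\log(1+4^H)\le2kH\lambda^2.\tag{9}$$

Let $\gamma=\eta E=1/(4\chi L)$. One round is a map $\mathcal T(\theta)=\theta-\gamma\hat G(\theta)$, where $\hat G$ is the mean of the $NE$ local gradients. Each local gradient step is nonexpansive, since $F_i$ is convex and $\eta\le2/L$. Hence $\mathcal T$ is nonexpansive, and $\|\nabla F_i\|$ does not increase during local steps. Client $i$ therefore stays within $\gamma\|G_i\|$ of $\theta$, and

$$\|\hat G\|\le g,\qquad\|\hat G-\nabla F\|\le\gamma Lg.\tag{10}$$

For $\tau>0$, split the SVD of $Z$ as $Z=Y+T$, where $Y$ holds the singular values above $\tau$. Define the *soft rank*

$$v_\tau(Z)=\operatorname{rank}Y+\frac{\|T\|^2}{\tau^2}=\min_{Y'}\Big\{\operatorname{rank}Y'+\frac{\|Z-Y'\|^2}{\tau^2}\Big\}.\tag{11}$$

The second equality follows from the Eckart–Young theorem.

**Lemma 3.** *With $v=v_\tau(Z)$,*

$$F_i(\theta)-F_i(\theta-T)\ge\frac{\|G_i\|^2}{4L}+\frac\lambda\tau\|T\|^2-3k\lambda\tau-\frac{\lambda^2}\mu(v+k).$$

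*Proof.* Let $Y_i=Y-\Delta_i$ have compact SVD $U\Sigma V^\top$. By (6),

$$S=UV^\top+(I-UU^\top)T(I-VV^\top)/\tau$$

lies in $\partial\|Y_i\|_*$, and $\|S\|^2\le v+k$.

Since $T^\top Y_i=-T^\top\Delta_i$, the matrix $U^\top T$ has rank at most $k$. Likewise, $TV$ has rank at most $k$. Both have operator norm at most $\tau$, so

$$\langle S,T\rangle\ge-k\tau+\frac{\|T\|^2-\|U^\top T\|^2-\|TV\|^2}\tau\ge\frac{\|T\|^2}\tau-3k\tau.$$

At the base $\theta-T$, the adapter $-Y_i$ reproduces $\theta_i^*$. Hence $F_i(\theta-T)\le\mathcal L^i(\theta_i^*)+\lambda\|Y_i\|_*$.

At $\theta$, we have $-X_i=Y_i+T-W_i$. The excess loss is at least $\frac\mu2\|W_i\|^2$ and at least $\frac1{2L}\|G_i\|^2$. Therefore

$$F_i(\theta)-F_i(\theta-T)\ge\frac{\|G_i\|^2}{4L}+\frac\mu4\|W_i\|^2+\lambda\langle S,T-W_i\rangle.$$

Conclude with $\frac\mu4\|W_i\|^2-\lambda\langle S,W_i\rangle\ge-\lambda^2\|S\|^2/\mu$. ∎

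### Step 1: The Soft Rank Grows Slowly

Convexity and smoothness give, for each local iterate $\theta'$,

$$\langle\nabla F_i(\theta'),T\rangle\ge F_i(\theta)-F_i(\theta-T)-\tfrac L2\|\theta'-\theta\|^2.$$

Averaging and using (10),

$$\|T-\gamma\hat G\|^2\le\|T\|^2-2\gamma[F(\theta)-F(\theta-T)]+\gamma^2(1+\gamma L)g^2.$$

Apply Lemma 3 and put $\alpha=\gamma\lambda/\tau$. The $g^2$ terms have nonpositive sum because $\gamma L\le1/4$. Since $\gamma\mu=1/(4\chi^2)$,

$$\frac{\|T-\gamma\hat G\|^2}{\tau^2}\le(1-2\alpha)\frac{\|T\|^2}{\tau^2}+6\alpha k+8\chi^2\alpha^2(v+k).$$

In round $t$, use $\tau_t=\gamma J\lambda_02^{-t/J}$, so that $1/J\le\alpha\le2/J$. Let $v_t=v_{\tau_t}(\theta^t-\theta^\circ)$, and bound $v_{t+1}$ by taking $Y'=Y$ in (11). Since $2^{2/J}(1-2/J)\le1$ and $2^{2/J}\le2$,

$$v_{t+1}+k\le\Big(1+\frac{64\chi^2}{J^2}\Big)(v_t+k)+\frac{24k}J\le\Big(1+\frac1R\Big)(v_t+k)+\frac{24k}J.$$

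Initially $v_0\le D^2/\tau_0^2\le k$. Hence, for all $t\le R$,

$$v_t\le e(2k+24kH)\le71kH.\tag{12}$$

### Step 2: The Gradients Track the Weight Decay

Fix a stage with weight decay $\lambda$, and label its iterates $\theta_0,\dots,\theta_J$. Put

$$\omega=\lambda\sqrt{kH},\qquad a_t=\|\operatorname{clip}_\lambda(\mu(\theta_t-\theta^\circ))\|,\qquad p_t=\|\hat G(\theta_t)\|,\qquad h=2\kappa_\lambda\le3\omega.$$

Nonexpansiveness of $\mathcal T$ makes $p_t$ nonincreasing. By (8) and (10), $\|\hat G-\nabla F\|\le(h+\|\nabla F\|)/4$. At $\theta_t$ this gives $\|\hat G-\nabla F\|\le(h+p_t)/3$. Using (8) and (9) again,

$$a_t\lesssim p_t+\omega,\qquad p_t+\|\nabla F(\theta_t)\|\lesssim a_t+\omega.\tag{13}$$

Split $\theta_0-\theta^\circ=Y+T$ at the current threshold $\tau=\gamma J\lambda$, and let $u=\theta_0-T$. By (12),

$$\|T\|\lesssim\gamma J\omega,\qquad\|\operatorname{clip}_\lambda(\mu Y)\|\le\lambda\sqrt{\operatorname{rank}Y}\lesssim\omega.$$

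Thus $\|\hat G(u)\|\lesssim\omega$ by (8)–(10). Comparing the orbits of $\theta_0$ and $u$ under $\mathcal T$ gives

$$\|\theta_J-\theta_0\|\le2\|T\|+J\gamma\|\hat G(u)\|\lesssim\gamma J\omega.$$

By smoothness,

$$F(\theta_t)-F(\theta_{t+1})\ge\gamma\Big(p_t^2-\frac{p_t(h+p_t)}3-\frac{p_t^2}8\Big)\ge\gamma\Big(\frac38p_t^2-\frac{h^2}6\Big).$$

By convexity, the total decrease is at most $\|\nabla F(\theta_0)\|\,\|\theta_J-\theta_0\|$. Summing over the stage gives $p_J^2\lesssim\omega(a_0+\omega)$. By (13), there is $1\le K_0\lesssim1$, independent of the stage, with

$$a_J\le K_0\sqrt{\omega(a_0+\omega)}.$$

Halving $\lambda$ halves $\omega$ and cannot increase the clipped norm. The ratio $x_s=a_0/\omega$ in stage $s$ therefore satisfies $x_{s+1}\le2K_0\sqrt{1+x_s}$. Also $x_0\le1$, since initially $a_0\le\mu D$. Induction gives $x_s\le8K_0^2$ for all $s$.

Now (13) and $p_t\le p_0$ give $a_t\lesssim\omega$ throughout every stage. By (8), $\|\nabla F_i\|\lesssim\omega$ at every global iterate, and hence at every local iterate of client $i$.

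### Step 3: Returning to Rank-$r$ Adapters

By (3), $\operatorname{rank}X_i\lesssim\omega^2/\lambda^2=kH$ at all these points. Take $K$ large enough for Fact 1 to apply. Every second-order stationary adapter then has $BA=X_i$, and its base gradient is $\nabla F_i$. By induction on the steps, the algorithm coincides with the ideal iteration. Finally,

$$\mu\|\theta^R+B_iA_i-\theta_i^*\|\le\|\nabla F_i(\theta^R)\|\lesssim\lambda_{H-1}\sqrt{kH}=2LD\sqrt H\,2^{-H}.\qquad∎$$

**Remark 2 (Inexact adapters).** Suppose the adapters are only accurate enough to give base gradients within $\delta$ of $\nabla F_i$. By nonexpansiveness, all iterates stay within $\gamma R\delta$ of the ideal ones. The gradient bounds change by at most $2R\delta$. Theorem 3 therefore holds, with a larger $K$, whenever $\delta\le\lambda_{H-1}/R$.

## Appendix D: Proof of Theorem 4

**Construction.** Let $d=r+2$ and $\beta=r\lambda/2\le1/4$. We use $2d\times2d$ matrices. There is one client for each pair $\{j,j'\}\subset\{1,\dots,d\}$, each $l\in\{d+1,\dots,2d\}$ and each sign, with

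$$\theta_i^*=(1+\beta)(e_je_j^\top+e_{j'}e_{j'}^\top)\pm\tfrac12e_le_l^\top.$$

Let $\tilde\theta=I_d\oplus0$. The residual $\tilde\theta-\theta_i^*=\operatorname{diag}(x)$ has $r$ entries equal to $1$, which we call *active*. The others are $-\beta,-\beta,\mp\frac12$ and zeros.

Let $f_i(\theta)=\min_{B,A}\Phi_i(\theta,B,A)$ and $\sigma_j=\sigma_j(\theta-\theta_i^*)$. Near $\tilde\theta$, von Neumann's trace inequality gives

$$f_i(\theta)=\sum_{j\le r}\Big(\lambda\sigma_j-\frac{\lambda^2}2\Big)+\frac12\sum_{j>r}\sigma_j^2.$$

Choose a smooth odd $\varphi$ with $\varphi(x)=x$ on $[-0.6,0.6]$ and $\varphi(x)=\lambda$ for $x\ge0.9$. Locally, $\nabla f_i(\theta)$ is obtained by applying $\varphi$ to the singular values of $\theta-\theta_i^*$.

**Stationarity.** At $\tilde\theta$, the average gradient is diagonal. Its first $d$ entries equal $(r\lambda-2\beta)/d=0$, and the rest vanish by sign symmetry.

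**Curvature.** Write $\varphi[\cdot,\cdot]$ for the divided difference, and $V^\pm$ for the symmetric and antisymmetric parts of $V$. The Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3), applied to the dilation, gives

$$\nabla^2f_i(\tilde\theta)[V,V]=\sum_{a,a'}\Big(\varphi[x_a,x_{a'}]\,(V^+_{aa'})^2+\varphi[x_a,-x_{a'}]\,(V^-_{aa'})^2\Big).$$

Both coefficients equal $1$ if neither index is active, and both are nonnegative if both indices are active. If exactly one is active and the other entry is $z$, they equal $(\lambda\mp z)/(1\mp z)\ge-|z|/(1-|z|)$. Their averages over clients satisfy the following bounds.

| Indices $a,a'$ | Lower bound on each average |
|---|---|
| both above $d$ | $1$ |
| equal and at most $d$ | $2/d$ |
| distinct and at most $d$ | $\binom d2^{-1}\big(1-\frac{2r\beta}{1-\beta}\big)\ge\frac13\binom d2^{-1}$ |
| one in each block | $2/d-1/d$ |

The third row uses $2r\beta=r^2\lambda\le1/2$. All four bounds are positive, so $\tilde\theta$ is a strict local minimum of $\operatorname{avg}_if_i$.

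Since $\Phi_i\ge f_i$, the point $\tilde\theta$ with optimal rank-$r$ adapters is a local minimum of the joint objective. Each client's error retains the entry $\mp\frac12$. ∎

## Appendix E: Proof of Theorem 5

### Setup

Take $\theta^\circ=\theta_1^*$, so that $\operatorname{rank}\Delta_i\le k$ and $\|\Delta_i\|\le2b$. For errors $\mathbf W=(W_1,\dots,W_N)$ and $\tau>0$, define

$$w^2=\operatorname{avg}_i\|W_i\|^2,\qquad h^2=4k\tau^2\log\Big(e+\frac{4b^2}{k\tau^2}\Big),$$

$$P(\mathbf W)=\min_Z\operatorname{avg}_i\|Z-\Delta_i-W_i\|_*,\qquad Q(\mathbf W,C)=\|C\|^2+\tau\operatorname{avg}_i\|W_i-C\|_*.$$

Let $Q(\mathbf W)=\min_CQ(\mathbf W,C)$, which is finite and convex, hence continuous. The errors $\hat{\mathbf W}$ of (4) minimize the convex function

$$\Psi(\mathbf W)=\operatorname{avg}_i\hat{\mathcal L}^i(\theta_i^*+W_i)+\lambda P(\mathbf W)$$

over a convex set containing $0$. Moreover, $\hat\theta-\theta^\circ$ attains $P(\hat{\mathbf W})$.

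**Lemma 4.** *If $Z$ attains $P(\mathbf W)$ and $C=\operatorname{clip}_\tau(Z)$, then*

$$\tau[P(\mathbf W)-P(0)]\ge\tfrac1{100}Q(\mathbf W,C)-w^2-6h^2.$$

*Proof.* Put $a=\|C\|$ and

$$Y_i=Z-C-\Delta_i,\qquad C_i=\operatorname{clip}_\tau(Z-\Delta_i),\qquad S_i=Z-\Delta_i-C_i.$$

Both $Y_i$ and $S_i$ have rank at most $s=\operatorname{rank}(Z-C)+k$, the latter by Weyl's inequality. Since $\operatorname{rank}(Z-C)\le a^2/\tau^2$, we have $\tau\sqrt s\le a+h$. Lemma 1 gives $\|C_i-C\|\le h$.

Because $P(0)\le\operatorname{avg}_i\|Y_i\|_*$, it suffices to bound

$$d_i=\tau\big(\|Z-\Delta_i-W_i\|_*-\|Y_i\|_*\big)$$

from below. We do so in two ways.

First, $C_i\in\tau\,\partial\|S_i\|_*$ by (5), and $Y_i-S_i=C_i-C$ has rank at most $2s$. Hence

$$d_i\ge\langle C_i,C_i-W_i\rangle-\sqrt2(a+h)h\ge\tfrac18a^2-\tfrac12\|W_i\|^2-6h^2.$$

The last step uses $\|C_i\|^2\ge a^2/2-h^2$ and $\sqrt2ah\le a^2/8+4h^2$.

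Second, (6) implies $\|Y_i+V\|_*-\|Y_i\|_*\ge\|V\|_*-(1+\sqrt2)\sqrt s\,\|V\|$ for all $V$. Taking $V=C-W_i$,

$$d_i\ge\tau\|W_i-C\|_*-3(a+h)(a+\|W_i\|)\ge\tau\|W_i-C\|_*-6a^2-3\|W_i\|^2-3h^2.$$

Combine the two bounds with weights $99/100$ and $1/100$, and average over $i$. ∎

### Upper Bound

**Curvature.** On the ball of radius $b$, each population loss is $\mu$-strongly convex for some $\mu>0$ depending only on $b$. To see this, let $\|V\|=1$. Cauchy–Schwarz and the sub-Gaussian bounds give $u=u(b)$ such that

$$\mathbb E\big[\langle x,V\rangle^2\mathbf 1\{|\langle\theta,x\rangle|>u\}\big]\le\tfrac12.$$

The second derivative of the logistic loss is bounded below on $[-u,u]$, which proves the claim. Also $\nabla\mathcal L^i(\theta_i^*)=0$.

Set $\tau=4\lambda/\mu$ and

$$\nu(\mathbf W)=\operatorname{avg}_i\big[(\hat{\mathcal L}^i-\mathcal L^i)(\theta_i^*+W_i)-(\hat{\mathcal L}^i-\mathcal L^i)(\theta_i^*)\big].$$

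For feasible $\mathbf W$, and $C$ as in Lemma 4,

$$\Psi(\mathbf W)-\Psi(0)\ge\frac\mu{400}\big(Q(\mathbf W,C)+w^2\big)-\frac32\mu h^2-|\nu(\mathbf W)|.\tag{14}$$

**Sampling error.** Let $\xi_i=M^{-1}\sum_j\epsilon_{ij}x_{ij}$, with independent random signs $\epsilon_{ij}$. If $Q(\mathbf W)\le t^2$, then

$$|\operatorname{avg}_i\langle\xi_i,W_i\rangle|\le t\,\|\operatorname{avg}_i\xi_i\|+\frac{t^2}\tau\max_i\|\xi_i\|_{\rm op}.$$

Standard sub-Gaussian net bounds (Vershynin 2018, Chapter 4) show that the two random norms have $L^p$ norms $O(b\sqrt{mn/(NM)})$ and $O(b\sqrt{p/M})$. Here we use $p\le2mn$ and $N^{1/p}\le e$.

The logistic loss is $1$-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the $L^p$ norm of $\sup|\nu|$ is at most four times that of the corresponding linear supremum. For fixed $t$, Markov's inequality gives, with probability at least $1-e^{-p}$,

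$$\sup_{Q(\mathbf W)\le t^2}|\nu(\mathbf W)|\le c_0b\Big(t\sqrt{\frac{mn}{NM}}+\frac{t^2}\tau\sqrt{\frac pM}\Big),$$

where $c_0$ is absolute. Take $c_1=400c_0b$, which makes the second contribution $\mu t^2/1600$. Then take $t^2=c'(h^2+mn/(NM))$ with $c'=c'(b)$ large. On this event,

$$\tfrac32\mu h^2+\sup_{Q(\mathbf W)\le t^2}|\nu(\mathbf W)|<\frac{\mu t^2}{400}.\tag{15}$$

**Localization.** We use the convexity argument of van de Geer (2008). Suppose $Q+w^2\ge t^2$ at $\hat{\mathbf W}$. Then some $\mathbf W$ on the segment from $0$ to $\hat{\mathbf W}$ has $Q(\mathbf W)+w^2=t^2$. Convexity gives $\Psi(\mathbf W)\le\Psi(0)$, contradicting (14) and (15). Hence $Q+w^2<t^2$ at $\hat{\mathbf W}$. Since $h^2=O_b(kp\ell/M)$, the error bound follows.

**Truncation.** Apply (14) and (15) at $\hat{\mathbf W}$, with $Z=\hat\theta-\theta^\circ$. They give $\|C\|\le t$. Now $\hat X_i=-Y_i-(C-\hat W_i)$, so $\hat X_i$ lies within $t+\|\hat W_i\|$ of a matrix of rank at most

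$$k+t^2/\tau^2=O_b\big(k\ell+\min(m,n)/N\big).$$

Truncating at this rank or above leaves an average squared error of $O(t^2)$. This proves (a).

### Lower Bound

Fix any feature laws satisfying Assumption 2, and assume $n\ge m$ by symmetry. The Kullback–Leibler divergence between single samples under $\theta$ and $\theta'$ is at most $\frac18\mathbb E\langle x,\theta-\theta'\rangle^2=O(b^2\|\theta-\theta'\|^2)$. Consider two families, with $c=c(b)>0$ small.

1. All clients share one matrix with entries $\pm c/\sqrt{NM}$.
2. Each client has its own entries $\pm c/\sqrt M$ in the first $k$ rows, and zeros elsewhere.

Both families satisfy the rank and norm constraints. In either one, flipping a single sign changes the law of the whole dataset by divergence at most $1/8$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives lower bounds of order $mn/(NM)$ and $kn/M$, respectively. Their maximum proves (b). ∎

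## Limitations

The results assume strongly convex losses or log-linear policies, and do not cover transformer training. We report no experiments. The algorithm of Theorem 3 differs from the original pFedDPO: it anneals the weight decay, uses full participation and deterministic gradients, and trains the adapter before each base step. We do not bound that local work or optimize the powers of $\chi$. Theorem 5 concerns the solution of the convex program (4), and we do not bound the rounds needed to compute it. Theorems 2 and 4 are lower bounds for this training objective only. A protocol that publishes one client's exact optimum as the base would need just rank $k$.
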